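# Weighted Empirical Risk Minimization: Minimax Correction of Stratum Shift at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study statistical learning in a population divided into $K$ strata, when the training and test distributions differ only through the stratum probabilities. The test probabilities are known, while the training probabilities are only known to exceed given thresholds. For a common threshold $\varepsilon$, Vogel, Achab, Clémençon and Tillier (2020) bounded the excess risk of weighted empirical risk minimization with plug-in weights. Their bound is informative only for samples of size at least $\varepsilon^{-4}$. We determine the minimax excess risk of VC classes for every test distribution of the strata, all thresholds summing to at most $1/2$, every sample size and every failure probability $\delta\le1/10$. The upper and lower bounds match up to universal constants in the risk and in the sample size. The optimal procedure uses signed weights, and can succeed when almost all strata are absent from the sample. For equally likely test strata and VC dimension $d$, the sample size needed to reach excess risk $\alpha$ is of order
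$$\frac{s}{K\varepsilon\alpha^2}+\frac{\log^2(1/\alpha)}{\varepsilon\log(e+K/s)},\qquad s=d+\log(1/\delta).$$
We also prove that plug-in weights are minimax optimal for every class of classifiers, once each stratum receives of the order of $\log K$ observations.

**Keywords:** Statistical Learning Theory, Importance Sampling, Transfer Learning, Minimax Rates.

## 1. Introduction

In predictive learning, a parameter $\theta\in\Theta$ is judged by its risk $\mathcal R_P(\theta)=\mathbb E_P[\ell(\theta,Z)]$, where $P$ is the test distribution and the loss $\ell$ is normalized here to take values in $[0,1]$. The aim is to make the excess risk
$$\mathcal E(\theta)=\mathcal R_P(\theta)-\inf_{\Theta}\mathcal R_P$$
small. Empirical Risk Minimization (ERM) achieves this when the data come from $P$ and the class $\mathcal F=\{\ell(\theta,\cdot):\theta\in\Theta\}$ is not too rich. When the i.i.d. training sample $Z'_1,\dots,Z'_n$ comes from another distribution $P'$, the usual correction weights the losses by an estimate of $\Phi=dP/dP'$.

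This article concerns the *stratum-shift* model of Vogel et al. (2020). Each observation carries an observed stratum $S\in\{1,\dots,K\}$, and
$$P=\sum_kp_kF_k,\qquad P'=\sum_kp'_kF_k,$$
where $F_k$ is the law of $Z$ given $S=k$. The $p_k$ are known and positive. The $p'_k$ and the $F_k$ are unknown. Let $n'_k$ be the number of observations in stratum $k$, and $\widehat{\mathcal R}_k(\theta)$ their average loss (zero if the stratum is empty). The *plug-in* rule $\widehat\theta_n$ minimizes $\sum_kp_k\widehat{\mathcal R}_k$.

Theorem 1 of Vogel et al. (2020) assumes that $\varepsilon<p'_k<1-\varepsilon$ for all $k$ and that $n\ge2\log(4K/\delta)/\varepsilon^2$. It states that, with probability at least $1-\delta$,
$$\mathcal E(\widehat\theta_n)\le\frac{2\max_kp_k}{\varepsilon}\left(2\mathbb E[R'_n(\mathcal F)]+\sqrt{\frac{2\log(2/\delta)}n}\right)+\frac4{\varepsilon^2}\sqrt{\frac{\log(4K/\delta)}{2n}},\tag{1}$$
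where $R'_n(\mathcal F)=\mathbb E_\sigma\sup_\theta|n^{-1}\sum_i\sigma_i\ell(\theta,Z'_i)|$ is the Rademacher average. The last term pays for the estimation of the weights. Since $\varepsilon\le1/K$, it makes (1) vacuous unless $n$ exceeds $K^4$.

**Optimal weighted ERM.** We identify what not knowing the weights really costs. Our main result, Theorem 2, gives matching upper and lower bounds for VC classes, with no condition on $n$ and with stratum-dependent thresholds. For uniform $p$, $\varepsilon=1/(2K)$ and fixed dimension, accuracy and confidence, the required sample size is of order $K/\log K$. The plug-in rule fails at that size, and we replace its weights by signed functions of the stratum counts.

Section 2 treats well represented strata, where we sharpen (1) and show that the plug-in rule is optimal class by class. Section 3 introduces the signed weights and states the main theorem. Section 4 works out two examples and Section 5 concludes. All proofs are in the Appendix.

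## 2. Plug-in Weights - Risk Minimization with Well Represented Strata

Below, $c$ and $C$ denote positive universal constants, and the $\sigma$'s are independent Rademacher variables. Suprema are assumed measurable, and empirical minimizers are assumed to exist. For positive integers $m=(m_1,\dots,m_K)$ and independent $Z_{k,i}\sim F_k$, put
$$\mathfrak R(m)=\mathbb E\sup_{\theta}\sum_k\frac{p_k}{m_k}\sum_{i=1}^{m_k}\sigma_{k,i}\,\ell(\theta,Z_{k,i}),\qquad\chi=\sum_k\frac{p_k^2}{p'_k}.$$
In this section $m_k=\lceil2np'_k/3\rceil$.

**Proposition 1.** *Let $\delta\in(0,1)$ and suppose that $np'_k\ge18\log(4K/\delta)$ for all $k$. With probability at least $1-\delta$,*
$$\mathcal E(\widehat\theta_n)\le2\mathfrak R(m)+\sqrt{\frac{3\chi\log(2/\delta)}n}.$$
*Moreover $\mathfrak R(m)\le2\|\Phi\|_\infty\mathbb E[R'_n(\mathcal F)]$ and $1\le\chi\le\|\Phi\|_\infty$.*

The right side of (1) is below one only if $n>8\log(4K/\delta)/\varepsilon^4$, and Proposition 1 then applies. As $\|\Phi\|_\infty\le\max_kp_k/\varepsilon$, the last term of (1) can therefore be deleted whenever (1) is informative.

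The stratified average is the right measure of complexity. Consider binary classification, with $Z=(X,Y,S)$, $Y\in\{-1,+1\}$, the 0-1 loss, and an arbitrary class $\mathcal G$ of classifiers $g(x,k)$, which may depend on the stratum. Define
$$\mathfrak R^*=\sup_{(x_{k,i})}\ \frac12\,\mathbb E\sup_{g\in\mathcal G}\sum_k\frac{p_k}{m_k}\sum_{i=1}^{m_k}\sigma_{k,i}\,g(x_{k,i},k).\tag{2}$$

**Theorem 1.** *Fix $p$ and $p'$ with $np'_k\ge36\log(4K)$ for all $k$. For every class $\mathcal G$, the plug-in rule $\widehat g_n$ satisfies*
$$\frac{\mathfrak R^*}{64}\le\inf_{\bar g}\sup_{F_1,\dots,F_K}\mathbb E[\mathcal E(\bar g)]\le\sup_{F_1,\dots,F_K}\mathbb E[\mathcal E(\widehat g_n)]\le8\,\mathfrak R^*.$$
*The infimum is over all learning rules with values in $\mathcal G$, including those that know $p'$.*

**Related work.** For known weights, the role of the second moment $\chi$ goes back to Cortes et al. (2010), and averages such as $\mathfrak R(m)$ appear in Mohri et al. (2019). For two classes and estimated weights, Aghbalou et al. (2024) obtain rates governed by the expected size of the minority class. Proposition 1 is in the same spirit and uses standard tools.

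Harding et al. (2026) assume that $p'$ is known and allow several sources. For classes of dimension $d$ within each stratum, they prove an upper bound $\widetilde O(\sqrt{dK\chi/n})$ and a lower bound $\Omega(\sqrt{d\chi\min_kp_k/n})$. For a single source and under its condition on $n$, Theorem 1 closes this gap for each class.

The closest precedent for Section 3 is Ma et al. (2022), who estimate a single mean in a bandit model. They find the minimax rate when $p'$ is known, and our term $V_n$ below is its analogue for learning. Under a common lower bound on the $p'_k$, they show that a Chebyshev estimator is optimal for a family of targets. That estimator builds on the work of Wu and Yang (2019) on support size, where a sample complexity of the form $K\log^2(1/\alpha)/\log K$ appears. Signed functions of counts date back to Good and Toulmin (1956), and Zeng et al. (2024) prove related lower bounds for treatment effects.

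From this literature we borrow two ideas: correcting for unseen categories through the counts, and hiding a signal in a Poisson mixture. Complex analysis is applied to problems of this kind by Polyanskiy and Wu (2019). The new content of Theorem 2 is a matching pair of bounds for learning, for every target and for unequal thresholds, with the joint dependence on dimension and confidence.

## 3. Signed Weights - Minimax Guarantees

When $np'_k$ is small, stratum $k$ is often empty. Ignoring it creates a bias, because the chance of being observed may be related to $F_k$. We remove most of this bias by reweighting the strata that are observed.

### 3.1 Compensating for Unobserved Strata

Draw $N\sim\mathrm{Poisson}(n/2)$ independently of the data. If $N>n$, return any parameter. Otherwise keep the first $N$ observations, compute from them the stratum counts $N_k$ and the averages $\widehat{\mathcal R}_k$, and let $\widetilde\theta_n$ minimize
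$$\widetilde{\mathcal R}(\theta)=\sum_kp_k\,h_k(N_k)\,\widehat{\mathcal R}_k(\theta),\tag{3}$$
where $h_k(0)=0$. This is weighted ERM, each retained observation of stratum $k$ having weight $p_kh_k(N_k)/N_k$. The plug-in choice is $h_k(j)=\mathbb I\{j\ge1\}$.

For $\tau>0$ and an integer $r\ge1$, define an entire function and a sequence by
$$f_{\tau,r}(z)=\left(\frac{\sin(\tau\sqrt z/r)}{\tau\sqrt z/r}\right)^r,\qquad h_{\tau,r}(j)=-\sum_{i=1}^j\binom jif_{\tau,r}^{(i)}(0).$$
Set also $f_{\tau,0}\equiv1$ and $h_{\tau,0}\equiv0$.

**Lemma 1.** *We have $h_{\tau,r}(0)=0$ and $\sup_j|h_{\tau,r}(j)|\le4e^{\tau^2/4}$. If $M\sim\mathrm{Poisson}(\mu)$, then $|\mathbb Eh_{\tau,r}(M)-1|$ is at most $1$ for all $\mu$, and at most $e^{-r}$ for all $\mu\ge(er/\tau)^2$.*

A stratum thus receives almost its correct weight on average, even when its expected count is well below one. This gives a bound for any loss class, with no assumption on $p'$.

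**Proposition 2.** *Take $h_k=h_{\tau,r}$ for all $k$. With probability at least $1-\delta-e^{-n/6}$,*
$$\mathcal E(\widetilde\theta_n)\le e^{-r}+\sum_{k:\ np'_k<2(er/\tau)^2}p_k+4e^{\tau^2/4}\left(2\mathfrak R(1,\dots,1)+\|p\|_2\sqrt{2\log(1/\delta)}\right).$$

### 3.2 The Minimax Excess Risk

Assume now that $p'_k\ge\varepsilon_k>0$ for given thresholds. The model of (1) has $\varepsilon_k=\varepsilon$, and the condition $\|\Phi\|_\infty\le B$ corresponds to $\varepsilon_k=p_k/B$. For an integer $d\ge1$ and $\delta\in(0,1)$, let $s=d+\log(1/\delta)$. For real $n>0$, define
$$V_n=\min_{A\subset\{1,\dots,K\}}\left\{\sum_{k\notin A}p_k+\sqrt{\frac sn\sum_{k\in A}\frac{p_k^2}{\varepsilon_k}}\right\},$$
$$U_n=\inf_{t>0}\left\{st+\sum_kp_k\exp\left(-\sqrt{n\varepsilon_k\log(e+t/p_k)}\right)\right\}.$$
The term $V_n$ balances the variance of importance sampling against the mass of the strata one gives up. The term $U_n$ is the price of not knowing the weights, and replaces the last term of (1).

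For a class $\mathcal G$ of classifiers $g:\mathcal X\to\{-1,+1\}$, let $\mathcal M_n$ be the infimum of all $\alpha$ for which some learning rule $\bar g$ satisfies $\mathbb P\{\mathcal E(\bar g)>\alpha\}\le\delta$, for all $F_1,\dots,F_K$ and all $p'$ with $p'_k\ge\varepsilon_k$. The rule may be randomized and may output any classifier on $\mathcal X$.

**Theorem 2.** *The following hold for every $p$ and every $n\ge1$.*

*(i) Suppose that $\mathcal F$ has VC-subgraph dimension at most $d$. There are explicit functions $h_k$, depending only on $p$, $(\varepsilon_k)$, $n$ and $s$, such that any minimizer of (3) satisfies, with probability at least $1-\delta$,*
$$\mathcal E(\widetilde\theta_n)\le C\,(V_{n/512}+U_{n/512}).$$

*(ii) Suppose that $K\ge2$, $\sum_k\varepsilon_k\le1/2$ and $\delta\le1/10$. For every class $\mathcal G$ of classifiers on $\mathcal X$ with VC dimension $d$,*
$$c\,(V_{720n}+U_{720n})\le\mathcal M_n\le C\,(V_{n/512}+U_{n/512}).$$

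Some slack in $\sum_k\varepsilon_k$ is needed in (ii), since $p'$ is known when this sum equals one.

**Corollary 1.** *In the setting of Theorem 2(ii), let $p_k=1/K$ and $\varepsilon_k=\varepsilon$. For $\alpha$ below a universal constant, the least $n$ with $\mathcal M_n\le\alpha$ is within universal constant factors of*
$$\frac{s}{K\varepsilon\alpha^2}+\frac{\log^2(1/\alpha)}{\varepsilon\log(e+K/s)}.\tag{4}$$

For $\varepsilon=1/(2K)$, this is of order $s/\alpha^2+K\log^2(1/\alpha)/\log(e+K/s)$. In the same case, (1) requires at least $K^4\log(K/\delta)/\alpha^2$ observations.

**Remark 1.** With a common threshold and a prescribed accuracy $\alpha$, the learner does not need to know $\varepsilon$. It can use the smallest threshold for which the bound in (i) is at most $\alpha$, and the guarantee then covers every larger threshold.

## 4. Illustrative Examples

**Failure of the plug-in rule.** Let $p$ be uniform, $K$ a multiple of $5$, and $\mathcal G$ the two constant classifiers. In $3K/5$ strata, let $Y=+1$ and $p'_k=1/(2K)$. In the others, let $Y=-1$ and $p'_k=7/(4K)$. The plug-in rule takes a majority vote among the observed strata.

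Suppose that $n\to\infty$ and $n/K\to0$. The expected number of pairs of observations sharing a stratum is at most $n^2/K=o(n)$. The votes for $+1$ and $-1$ are therefore $(0.3+o_{\mathbb P}(1))n$ and $(0.7+o_{\mathbb P}(1))n$, and the excess risk is $1/5$ with probability tending to one. By Theorem 2(i), signed weights achieve vanishing excess risk, at any fixed confidence, as soon as $n\log K/K\to\infty$.

**Power-law populations.** Let $p_k\propto k^{-\beta}$ with $\beta>1$, let $K\ge n$, and assume only that $\|\Phi\|_\infty\le2$, that is, $\varepsilon_k=p_k/2$. For fixed $\beta,d,\delta$ and $n\to\infty$,
$$\mathcal M_n\asymp n^{-1/2}+(n\log n)^{-(\beta-1)/\beta}.$$
For $\beta<2$, not knowing the weights thus changes the exponent of the rate, although they are bounded by $2$.

To check this, note that $V_n=\min(1,\sqrt{2s/n})$. To bound $U_n$ from above, take $t=n^{-1/2}$. Strata with $p_k>n^{-3/4}$ contribute at most $e^{-cn^{1/8}}$. Since $e^{-\sqrt y}\le1/y$, the others contribute at most $\sum_k\min(p_k,8/(n\log n))$, which has the announced order. Conversely, for any $t\le1$, the strata with $p_k\asymp1/(n\log n)$ have bounded exponents in $U_n$ and total mass of order $(n\log n)^{-(\beta-1)/\beta}$.

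## 5. Conclusion

In the stratum-shift model, weighted ERM is minimax optimal for VC classes at every sample size, provided the weights may be signed. Plug-in weights are optimal for every class once the strata are well represented.

Several points remain open. The constants are not optimized, and Theorem 2 matches the bounds only up to a constant rescaling of $n$. For stratum-dependent classifiers with fewer than about $\log K$ observations per stratum, we give upper bounds but no class-by-class characterization. Finally, negative weights can make a convex objective nonconvex, and we make no computational claim.

## Appendix - Technical Proofs

We use four standard facts. For the first three, see Boucheron et al. (2013). The fourth follows from Corollary 2.2.8 and Theorem 2.6.7 of van der Vaart and Wellner (1996).

**(F1) Contraction.** For a nonempty bounded set $T\subset\mathbb R^m$, the quantity $\mathbb E\sup_{u\in T}\sum_i\sigma_ic_iu_i$ is nonnegative and nondecreasing in each $|c_i|$.

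**(F2) Chernoff bounds.** If $M$ is binomial or Poisson with mean $\mu$, then $\mathbb P\{M\le(1-y)\mu\}\le e^{-y^2\mu/2}$ for $y\in(0,1)$, and $\mathbb P\{M\ge2\mu\}\le e^{-\mu/3}$.

**(F3) Symmetrization and bounded differences.** Let $\zeta_i$ be independent bounded random functions on $\Theta$ with $|\zeta_i(\theta)-\zeta_i(\theta')|\le c_i$. Fix $\theta^*$, and put $\Delta=\sum_i(\mathbb E\zeta_i-\zeta_i)$ and $D=\sup_\theta\Delta(\theta)-\Delta(\theta^*)$. Then $\mathbb ED\le2\mathbb E\sup_\theta\sum_i\sigma_i\zeta_i(\theta)$. With probability at least $1-\delta$, $D\le\mathbb ED+(2\log(1/\delta)\sum_ic_i^2)^{1/2}$.

**(F4) VC classes.** If $\mathcal F$ has VC-subgraph dimension at most $d$, then $\mathbb E\sup_\theta\sum_i\sigma_ic_i\ell(\theta,z_i)\le C(d\sum_ic_i^2)^{1/2}$ for all $z_i$ and $c_i$. This covers the 0-1 loss of a class with VC dimension $d$.

Let $\mathcal R_k$ be the risk under $F_k$, and fix a comparator $\theta^*$. For a set $I$ of strata, write
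$$\Delta_k=p_k\big(\mathcal R_k-h_k(N_k)\widehat{\mathcal R}_k\big),\qquad D_I=\sup_\theta\sum_{k\in I}\big(\Delta_k(\theta)-\Delta_k(\theta^*)\big).$$
For the plug-in rule, read $N_k=n'_k$ and $h_k(j)=\mathbb I\{j\ge1\}$.

The risk of an empirical minimizer is at most $\mathcal R_P(\theta^*)+D_{\{1,\dots,K\}}$. The map $I\mapsto D_I$ is subadditive over disjoint unions, and $D_{\{k\}}\le2p_k$ for plug-in weights. Our bounds do not depend on $\theta^*$, so letting $\mathcal R_P(\theta^*)$ decrease to the infimum turns them into bounds on $\mathcal E$.

### Proof of Proposition 1

By (F2), $\mathbb P\{n'_k<m_k\}\le e^{-np'_k/18}$. The event $\Omega=\{n'_k\ge m_k\text{ for all }k\}$ therefore has probability at least $1-\delta/4$.

Condition on counts in $\Omega$. A mean of $n'_k$ terms is the average of the means over subsets of size $m_k$, so Jensen's inequality gives $\mathfrak R(n'_1,\dots,n'_K)\le\mathfrak R(m)$. Apply (F3) to the functions $(p_k/n'_k)\ell(\cdot,Z_{k,i})$, with failure probability $\delta/2$. Since $\sum c_i^2=\sum_kp_k^2/n'_k\le3\chi/(2n)$, the first claim follows.

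Next, (F1) gives
$$\|\Phi\|_\infty\mathbb E[R'_n(\mathcal F)]\ge\mathbb E\sup_\theta\sum_k\frac{p_k}{np'_k}\sum_{i\le n'_k}\sigma_{k,i}\ell(\theta,Z_{k,i}).$$
Given counts in $\Omega$, delete the terms with $i>m_k$ and lower the remaining weights to $2p_k/(3m_k)$. By (F1), the conditional expectation is at least $2\mathfrak R(m)/3$ on $\Omega$, and nonnegative elsewhere. As $\mathbb P(\Omega)\ge3/4$, the right side is at least $\mathfrak R(m)/2$.

Finally, $\chi=\mathbb E_{P'}[\Phi^2]=\mathbb E_P[\Phi]$ lies between $1$ and $\|\Phi\|_\infty$. ∎

### Proof of Theorem 1

We use twice the following consequence of Hölder's inequality:
$$\mathbb E|\Gamma|\ge(\mathbb E\Gamma^2)^{3/2}/(\mathbb E\Gamma^4)^{1/2}.\tag{5}$$

*Upper bound.* Since $\ell=(1-yg)/2$, we have $\mathfrak R(m)\le\mathfrak R^*$. Given the counts, let $I=\{k:n'_k\ge m_k\}$. The previous argument and (F1) bound the conditional mean of $D_I$ by $2\mathfrak R^*$.

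If all classifiers agree on stratum $k$, then $D_{\{k\}}=0$. Otherwise, place all the $x_{k,i}$ at a point of disagreement. With $\mu_k=np'_k\ge m_k$, (F1) and (5) give $\mathfrak R^*\ge p_k/(4\sqrt{\mu_k})$. The strata outside $I$ thus contribute in expectation at most
$$8\mathfrak R^*\sum_k\sqrt{\mu_k}\,e^{-\mu_k/18}\le24\,\mathfrak R^*\sum_ke^{-\mu_k/36}\le6\,\mathfrak R^*.$$

*Lower bound.* We label a finite population at random, as in classical lower bounds (Devroye et al., 1996). Fix points $x=(x_{k,i})$ and let $\mathfrak R_x$ be the quantity under the first supremum in (2).

For each $k$, draw a list of $144m_k$ independent pairs $(I_{k,l},\sigma_{k,l})$, with $I_{k,l}$ uniform on $\{1,\dots,m_k\}$ and independent of the sign. Under $F_k$, the pair $(X,Y)$ is $(x_{k,I_{k,l}},\sigma_{k,l})$ for a uniform position $l$. Then $\mathcal R_P(g)=1/2-\Psi(g)$, where
$$\Psi(g)=\frac12\sum_k\frac{p_k}{144m_k}\sum_{i\le m_k}\Gamma_{k,i}\,g(x_{k,i},k),\qquad\Gamma_{k,i}=\sum_l\sigma_{k,l}\mathbb I\{I_{k,l}=i\}.$$
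We have $\mathbb E\Gamma_{k,i}^2=144$ and $\mathbb E\Gamma_{k,i}^4\le4\cdot144^2$, so $\mathbb E|\Gamma_{k,i}|\ge6$ by (5). The law of the array $\Gamma$ is invariant under sign changes of its entries. Jensen's inequality in the magnitudes, followed by (F1), gives $\mathbb E\sup_g\Psi(g)\ge\mathfrak R_x/24$.

Now condition on the strata and list positions selected by the $n$ observations. These are independent of the contents of the lists. By (F2), with probability at least $3/4$, at most $3m_k$ positions are selected in each list.

On this event, consider $\mathbb E\Psi(\bar g)$. Unselected entries contribute zero, because their signs are centered and independent of $\bar g$ and of the indices. Split the selected positions of each list into three blocks of size at most $m_k$. By (F1) and (2), they contribute at most $3\mathfrak R^*/144$.

The conditional expected excess risk is thus at least $\mathfrak R_x/24-\mathfrak R^*/48$ on this event, and it is nonnegative elsewhere. Letting $\mathfrak R_x\to\mathfrak R^*$ gives the bound $\mathfrak R^*/64$. ∎

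### Proof of Lemma 1

The case $r=0$ is immediate. For $r\ge1$, write $f=f_{\tau,r}$ and $e^zf(z)=\sum_ja_jz^j/j!$. Then $a_0=1$ and $h_{\tau,r}(j)=1-a_j$, so that
$$\mathbb Eh_{\tau,r}(M)=1-f(\mu).$$
The claims on the mean follow from $|f(\mu)|\le\min\{1,r/(\tau\sqrt\mu)\}^r$.

Since $\sin(w)/w=\frac12\int_{-1}^1e^{iwu}du$, we have $|f(z)|\le e^{\tau|\operatorname{Im}\sqrt z|}$. Let $j\ge1$ and $z=je^{i\vartheta}$ with $|\vartheta|\le\pi$. Put $y=\sqrt j\,|\sin(\vartheta/2)|$. Then $|\operatorname{Im}\sqrt z|=y$, $\operatorname{Re}z=j-2y^2$ and $y\ge\sqrt j|\vartheta|/\pi$.

Apply Cauchy's formula on this circle, with $j!\le e\sqrt j\,(j/e)^j$ and $\tau y-2y^2\le\tau^2/4-y^2$:
$$|a_j|\le\frac{e\sqrt j}{2\pi}\int_{-\pi}^{\pi}e^{\tau y-2y^2}d\vartheta\le\frac{e\sqrt j}{2\pi}e^{\tau^2/4}\int_{\mathbb R}e^{-j\vartheta^2/\pi^2}d\vartheta=\frac{e\sqrt\pi}2e^{\tau^2/4}\le3e^{\tau^2/4}.$$
Hence $|h_{\tau,r}(j)|\le4e^{\tau^2/4}$. ∎

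### Proof of Proposition 2

Extend the sample to an infinite i.i.d. sequence and use its first $N$ terms. This changes the procedure only on $\{N>n\}$, which has probability at most $e^{-n/6}$ by (F2). The strata are now independent, and $N_k\sim\mathrm{Poisson}(np'_k/2)$. The result follows from Lemma 1 and the next lemma.

**Lemma 2.** *Let $I$ be a fixed set of strata, with $h_k(0)=0$ and $|h_k|\le W_k$ for $k\in I$. With probability at least $1-\delta$,*
$$D_I\le\sum_{k\in I}p_k|\mathbb Eh_k(N_k)-1|+2\mathbb E\sup_\theta\sum_{k\in I}\sigma_kp_kW_k\ell(\theta,Z_{k,1})+\Big(2\log(1/\delta)\sum_{k\in I}p_k^2W_k^2\Big)^{1/2}.$$

*Proof.* Apply (F3) to $\zeta_k=p_kh_k(N_k)\widehat{\mathcal R}_k$, with $c_k=p_kW_k$. We have $\mathbb E\zeta_k=p_k\mathbb E[h_k(N_k)]\mathcal R_k$, which accounts for the first term.

In the Rademacher average, Jensen's inequality lets us replace each $\widehat{\mathcal R}_k$ by the loss at a uniformly chosen observation of the stratum. In an empty stratum the coefficient is zero, and we use a fresh draw from $F_k$. The chosen observations are independent, have laws $F_k$, and are independent of the counts. By (F1), $h_k(N_k)$ may then be replaced by $W_k$. ∎

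### Proof of Theorem 2(i)

It is convenient to merge the two terms into
$$\rho_n=\inf_{t>0}\left\{st+\sum_kp_k\min\Big(1,\frac{p_k}{tn\varepsilon_k}\Big)+\sum_kp_ke^{-\sqrt{n\varepsilon_k\log(e+t/p_k)}}\right\}.$$
Without its last sum, this infimum equals
$$\min_A\Big\{\sum_{k\notin A}p_k+2\Big(\frac sn\sum_{k\in A}\frac{p_k^2}{\varepsilon_k}\Big)^{1/2}\Big\}.$$
Both sums in $\rho_n$ are nonincreasing in $t$. Taking the larger of two nearly optimal values of $t$ gives
$$\max(V_n,U_n)\le\rho_n\le2V_n+U_n.\tag{6}$$

Since $\sum_k\varepsilon_k\le1$, Cauchy-Schwarz gives $V_n\ge\min(1,\sqrt{s/n})$. The claim is thus trivial if $n<12s$. Otherwise $\mathbb P\{N>n\}\le e^{-2s}\le\delta/4$, and we work with the infinite sequence as above. We repeatedly use $\log(4/\delta)\le2s$ and $\sqrt{sy}\le st+y/t$.

**Choice of the weights.** Choose $t$ attaining $\rho_{n/512}$ within a factor $2$. Put $\lambda_k=n\varepsilon_k/2$ and $L_k=\log(e+t/p_k)$, and partition the strata into
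$$I_1=\{k:p_k\le t,\ \lambda_k<L_k\},\quad I_2=\{k\notin I_1:p_k\ge t\lambda_k\},\quad I_3=\{k\notin I_1:p_k<t\lambda_k\}.$$
On $I_1$, take $h_k=h_{\tau_k,r_k}$ with $\tau_k=\sqrt{L_k}$ and $r_k=\lfloor\sqrt{\lambda_kL_k}/e\rfloor$. Elsewhere take $h_k(j)=\mathbb I\{j\ge1\}$.

**Strata in $I_1$.** Since $\mathbb EN_k\ge\lambda_k\ge(er_k/\tau_k)^2$, Lemma 1 gives $|\mathbb Eh_k(N_k)-1|\le e^{1-\sqrt{\lambda_kL_k}/e}$ and allows $W_k^2=16e^{L_k/2}$. As $p_k\le t$, we have $p_k/t\le4e^{-L_k}$. Therefore
$$p_k^2W_k^2/t\le64p_ke^{-L_k/2}\le64p_ke^{-\sqrt{\lambda_kL_k}/2}.$$
Lemma 2 and (F4) show that, with probability at least $1-\delta/4$,
$$D_{I_1}\le C\Big(st+\sum_{k\in I_1}p_ke^{-\sqrt{\lambda_kL_k}/e}\Big).$$

**Strata in $I_2$.** We have $D_{I_2}\le2\sum_{k\in I_2}p_k$, and $\min(1,p_k/(t\lambda_k))=1$ on $I_2$.

**Strata in $I_3$.** Let $J=\{k\in I_3:N_k<\lambda_k/2\}$. Conditionally on the counts, (F3) and (F4) show that, with probability at least $1-\delta/4$,
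$$D_{I_3\setminus J}\le C\Big(s\sum_{k\in I_3}\frac{p_k^2}{\lambda_k}\Big)^{1/2}\le C\Big(st+\sum_{k\in I_3}\frac{p_k^2}{t\lambda_k}\Big).$$

It remains to bound $D_J\le2\sum_{k\in J}p_k$. For $k\in I_3$, put $y_k=p_k/(16t)\le\lambda_k/16$. By (F2),
$$\log\mathbb Ee^{y_k\mathbb I\{k\in J\}}\le e^{-\lambda_k/8}(e^{y_k}-1)\le y_ke^{-\lambda_k/16}.$$
Independence and Markov's inequality give, with probability at least $1-\delta/4$,
$$\sum_{k\in J}p_k\le32st+\sum_{k\in I_3}p_ke^{-\lambda_k/16}.$$
Each $k\in I_3$ satisfies $\lambda_k\ge L_k$ or $p_k>t$. In the first case $e^{-\lambda_k/16}\le e^{-\sqrt{\lambda_kL_k}/16}$. In the second, $e^{-\lambda_k/16}\le16p_k/(t\lambda_k)$.

Adding these bounds, with probability at least $1-\delta$,
$$\mathcal E(\widetilde\theta_n)\le C\Big(st+\sum_kp_k\min\Big(1,\frac{p_k}{t\lambda_k}\Big)+\sum_kp_ke^{-\sqrt{\lambda_kL_k}/16}\Big)\le2C\rho_{n/512}.$$
We conclude by (6). ∎

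### Proof of Theorem 2(ii)

The upper bound follows from part (i). For the lower bound, we correlate the label of a stratum with its sampling intensity. The next lemma makes the label biased overall, yet almost fair whenever the stratum is observed.

**Lemma 3.** *Let $0<\Lambda\le L$ and $c_0=e^{-4}\sinh^4(1)/100$. There is a random pair $(\mu,\xi)\in[\Lambda,\infty)\times\{-1,+1\}$ such that, if $M\sim\mathrm{Poisson}(\mu)$ given $(\mu,\xi)$,*
$$\mathbb E[\mu-\Lambda]\le\Lambda/50,\qquad\mathbb E\xi=c_0e^{-3\sqrt{\Lambda L}},\qquad\big|\mathbb E[\xi\mid M=j]\big|\le e^{-L}\quad\text{for all }j\ge1.$$

*Proof.* Put $\kappa=\sqrt{L/\Lambda}\ge1$, $T=4+3\Lambda\kappa$, $q=1/(100\pi)$ and $\varphi(u)=(\sin u/u)^4$. The law of $(\mu,\xi)$ has three components, the first two indexed by $u\in\mathbb R$.

1. With mass $q\varphi(u)du$, set $\mu=\Lambda(1+u^2)$ and give $\xi$ the mean $\cos(Tu)/(1+u^2)$.
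2. With mass $q(u^2+\kappa^2)^{-2}du$, set $\mu=\Lambda(1+u^2+\kappa^2)$ and let $\xi$ be fair.
3. With the remaining mass, set $\mu=\Lambda$ and let $\xi$ be fair.

Each of $\varphi(u)$, $u^2\varphi(u)$, $(u^2+\kappa^2)^{-2}$ and $(u^2+\kappa^2)^{-1}$ has integral at most $\pi$. The construction is thus valid, and $\mathbb E[\mu-\Lambda]\le2\pi q\Lambda=\Lambda/50$.

In the upper half-plane,
$$|e^{iTw}\varphi(w)|\le e^{-(T-4)\operatorname{Im}w}\,|w|^{-4}.\tag{7}$$
By symmetry and the residue theorem,
$$\mathbb E\xi=q\int_{\mathbb R}\frac{e^{iTu}\varphi(u)}{1+u^2}du=q\pi e^{-T}\varphi(i)=c_0e^{-3\sqrt{\Lambda L}}.$$

For $j\ge1$, the Poisson probability cancels the pole. With $z(w)=\Lambda(1+w^2)$,
$$\mathbb E[\xi\,\mathbb I\{M=j\}]=q\int_{\mathbb R}e^{iTw}\varphi(w)\frac{\Lambda\,z(w)^{j-1}e^{-z(w)}}{j!}\,dw.$$
The integrand is entire and has Gaussian decay in horizontal strips, so we may move the contour to $w=u+i\kappa$. Put $\mu_u=\Lambda(1+u^2+\kappa^2)$. On this line, $\Lambda\le\mu_u$, $|z(w)|\le\mu_u$ and $\operatorname{Re}z(w)=\mu_u-2\Lambda\kappa^2$. By (7),
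$$\big|\mathbb E[\xi\,\mathbb I\{M=j\}]\big|\le e^{-3\Lambda\kappa^2+2\Lambda\kappa^2}\int_{\mathbb R}\frac{q}{(u^2+\kappa^2)^2}\,\frac{\mu_u^je^{-\mu_u}}{j!}\,du.$$
The prefactor is $e^{-L}$. The integral is the contribution of the second component to $\mathbb P\{M=j\}$, and the last claim follows. ∎

**Step 1: choice of the signals.** Let $\Lambda_k=20n\varepsilon_k$ and $\eta=c_0^2/32000$. For $t>0$, put
$$L_k=\log(e+t/p_k),\quad v_k=\min\Big(1,\frac{p_k}{t\Lambda_k}\Big),\quad w_k=e^{-3\sqrt{\Lambda_kL_k}},\quad\gamma_k=e^{-L_k}\le\frac{p_k}t.$$
By continuity, we can fix $t$ such that $\sum_kp_k(v_k+w_k^2)=st$. Then $\rho_{720n}\le2st$.

We construct a set $H$ of strata, an index $k_0\notin H$, and numbers $b_k\in[0,1/2]$ with $b_{k_0}=0$. Writing $\bar b=\sum_kp_kb_k$, they will satisfy
$$\bar b\ge c\,st,\qquad\sum_{k\notin H}\Lambda_kb_k^2+\sum_{k\in H}\gamma_k^2\le\frac s{200},\qquad d\sum_{k\in H}p_k^2\le\frac{\bar b^2}{4000},\tag{8}$$
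$$\Lambda_k\le L_k\quad\text{and}\quad b_k=c_0w_k\ge2\gamma_k\qquad\text{for }k\in H.\tag{9}$$

Let $H_0=\{k:p_k\le\eta tw_k\}$. Since $w_k\le\min(1,1/\Lambda_k)$, we have $w_k^2\le v_k/\eta$ outside $H_0$. Consequently
$$st\le\frac2\eta\sum_kp_kv_k+\sum_{k\in H_0}p_kw_k,$$
and at least one of the following cases occurs.

*Case A: $\sum_kp_kv_k\ge\eta st/4$.* Take $H=\emptyset$, let $k_0$ minimize $p_kv_k$, and set $b_k=v_k/15$ for $k\ne k_0$. As $K\ge2$, we have $\bar b\ge\eta st/120$. Also $\sum_k\Lambda_kb_k^2\le\sum_kp_kv_k/(225t)\le s/225$.

*Case B: $\sum_{k\in H_0}p_kw_k\ge st/2$.* Each term is at most $\eta t\le st/4$. Adding terms one at a time gives a proper subset $H$ of $H_0$ with
$$st/4\le\sum_{k\in H}p_kw_k<st/2.$$
Set $b_k=c_0w_k$ on $H$ and $b_k=0$ elsewhere, and pick $k_0\notin H$. Then $\bar b\ge c_0st/4$ and $\sum_{k\in H}p_k^2\le\eta st^2/2$. With $\gamma_k\le p_k/t$ and $d\le s$, this gives (8). On $H$ we have $e^{-L_k}=\gamma_k\le\eta w_k$, which gives (9).

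**Step 2: a random learning problem.** Let $x_1,\dots,x_d$ be shattered by $\mathcal G$, and let $\omega$ be uniform on $\{-1,+1\}^d$. Define the strata independently, as follows.

- For $k\in H$, draw $(\mu_k,\xi_k)$ from Lemma 3 with parameters $(\Lambda_k,L_k)$, and an independent uniform index $J_k\in\{1,\dots,d\}$. Under $F_k$, the pair $(X,Y)$ equals $(x_{J_k},\omega_{J_k}\xi_k)$.
- For $k\notin H$, let $X$ be uniform on the $x_j$ under $F_k$, with $\mathbb E[Y\mid X=x_j]=b_k\omega_j$. Set $\mu_k=\Lambda_k$, except that $\mu_{k_0}=10n-\sum_{k\ne k_0}\Lambda_k$.

Since $\sum_k\varepsilon_k\le1/2$, we have $\mu_{k_0}\ge\Lambda_{k_0}$. Draw $N_k\sim\mathrm{Poisson}(\mu_k)$ observations from $F_k$, for each $k$, and pool them in random order. Given the parameters and the total size, they are i.i.d. from $P'$, with $p'_k=\mu_k/\sum_l\mu_l$.

Apply an arbitrary learning rule to the first $n$ observations and call its output $\bar g$. If there are fewer than $n$, let $\bar g$ be a fixed classifier. Denote the joint law of all these variables by $\mathbb P$.

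The test risk is $\mathcal R_P(g)=\frac12-\frac12\sum_jg(x_j)\omega_j\Sigma_j$, where
$$\Sigma_j=\frac1d\sum_{k\notin H}p_kb_k+\sum_{k\in H}p_k\xi_k\mathbb I\{J_k=j\}.$$
Let $\Omega$ be the intersection of the three events
$$\sum_k\mu_k\le20n,\qquad\sum_kN_k\ge n,\qquad\#\{j:\Sigma_j<\bar b/(4d)\}\le d/8.$$
Let $\Omega'$ be the event that $\bar g(x_j)\ne\omega_j$ for at least $d/4$ indices.

On $\Omega\cap\Omega'$, at least $d/8$ of these errors cost $\bar b/(4d)$ or more each. As the points are shattered, $\mathcal E(\bar g)\ge\bar b/32$ there. On the first two events defining $\Omega$, we have $p'_k\ge\varepsilon_k$ for all $k$, and the rule receives a valid sample. It therefore suffices to prove
$$\mathbb P(\Omega\cap\Omega')>\delta.\tag{10}$$
Indeed, (10) gives $\mathcal M_n\ge\bar b/32\ge c\rho_{720n}$, and (6) concludes.

**Step 3: change of measure.** Let $\gamma_{k,j}=\mathbb E[\xi_k\mid N_k=j]$, write $\omega(x_j)=\omega_j$, and set
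$$\mathcal L=\prod_{k\in H:\,N_k\ge1}(1+\gamma_{k,N_k}\xi_k)\ \prod_{k\notin H}\prod_{i\le N_k}\big(1+b_k\,\omega(X_{k,i})Y_{k,i}\big).$$
Given $\omega$, the counts and the observed features, the factors are independent. Each has the form $1+a\zeta$, where $\zeta$ is a sign with mean $a$ and $|a|\le1/2$. Dividing the law of $\zeta$ by this factor makes it fair.

Hence $d\mathbb Q=d\mathbb P/\mathcal L$ defines a probability. Under $\mathbb Q$, the counts have the same law as under $\mathbb P$, and the data are independent of $\omega$.

Moreover, $\mathbb E[1+a\zeta]=1+a^2$ and $\mathbb E[(1+a\zeta)^{-2}]=(1-a^2)^{-1}\le1+2a^2$. Lemma 3, the Poisson generating function and (8) give
$$\mathbb E_{\mathbb Q}[\mathcal L^2]=\mathbb E_{\mathbb P}[\mathcal L]\le e^{s/100},\qquad\mathbb E_{\mathbb P}[\mathcal L^{-2}]\le e^{s/100}.\tag{11}$$

**Step 4: the event $\Omega$ is likely under both laws.** Under $\mathbb Q$, the triples $(\mu_k,\xi_k,N_k)$, $k\in H$, remain independent, and each has density at most $2$ with respect to its law under $\mathbb P$. The $J_k$ remain uniform and independent of them.

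Since $\sum_k\mu_k=10n+\sum_{k\in H}(\mu_k-\Lambda_k)$ and $\sum_k\Lambda_k\le10n$, Markov's inequality shows that the first event fails with probability at most $1/25$ under either law. By (F2), the second fails with probability at most $e^{-4}$.

For $k\in H$, we have $\mathbb E_{\mathbb P}\xi_k=b_k$ and
$$\mathbb E_{\mathbb Q}\xi_k=\mathbb E_{\mathbb P}[\xi_k\mathbb I\{N_k=0\}]\ge b_k-\gamma_k\ge b_k/2.$$
Under either law, $\Sigma_j$ thus has mean at least $\bar b/(2d)$ and variance at most $\sum_{k\in H}p_k^2/d$. By Chebyshev's inequality and (8), the event $\Sigma_j<\bar b/(4d)$ has probability at most $16/4000$. By Markov's inequality, the third event fails with probability at most $128/4000$. Altogether,
$$\mathbb P(\Omega)\ge7/8,\qquad\mathbb Q(\Omega)\ge7/8.$$

**Step 5: proof of (10).** Under $\mathbb Q$, the number of indices with $\bar g(x_j)\ne\omega_j$ is binomial with parameters $d$ and $1/2$. By symmetry and Hoeffding's inequality, $1-\mathbb Q(\Omega')\le\min(1/2,e^{-d/8})$.

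If $d\ge\log(1/\delta)$, Cauchy-Schwarz and (11) give
$$(1-\mathbb P(\Omega'))^2\le e^{d/50}\,(e^{-d/8})^{0.16}\,(1/2)^{0.84}=2^{-0.84}<9/16.$$
Hence $\mathbb P(\Omega\cap\Omega')>1/8>\delta$.

If $d<\log(1/\delta)$, the same inequalities give
$$(3/8)^2\le\mathbb Q(\Omega\cap\Omega')^2\le\delta^{-1/50}\,\mathbb P(\Omega\cap\Omega').$$
Since $(9/64)\delta^{1/50}>\delta$ for $\delta\le1/10$, (10) holds in this case too. ∎

### Proof of Corollary 1

By concavity in $|A|$, we have $V_n=\min(1,\sqrt{s/(Kn\varepsilon)})$. Let $a\le1/2$. The inequality $U_n\le a$ implies
$$\exp\big(-\sqrt{n\varepsilon\log(e+aK/s)}\big)\le a,$$
which in turn implies $U_n\le2a$. Put
$$\nu(a)=\frac{s}{K\varepsilon a^2}+\frac{\log^2(1/a)}{\varepsilon\log(e+aK/s)}.$$
Then $n\ge\nu(a)$ implies $V_n+U_n\le3a$, and $V_n+U_n\le a$ implies $n\ge\nu(a)/2$.

We compare $\nu(a)$ with (4) at $\alpha=a$. If $K/s\ge a^{-3/2}$, then $aK/s\ge(K/s)^{1/3}$, so the logarithms in the denominators agree within a factor $3$. Otherwise the first term is at least $a^{-1/2}/\varepsilon$, and it dominates the second in both expressions, up to a universal constant.

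Finally, on $(0,1/2]$, expression (4) changes by a bounded factor when $\alpha$ is multiplied by a fixed constant. Theorem 2(ii) then gives the result. ∎
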